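# Hindsight Learning Can Have Linear Regret in I.I.D. Bin Packing with Two Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Hindsight Learning trains a policy to imitate the Bayes selector, which ranks actions by the expected value of their best completion in hindsight. Its main theoretical success is constant regret for bin packing with i.i.d. arrivals. We show that this guarantee cannot hold uniformly over instances, even with an exact planner and a known distribution. Over $T$ rounds, the selector's regret against the optimal online policy can be $\Omega(\sqrt T)$ with one resource and $\Omega(T)$ with two. With two resources, its expected number of bins can exceed the optimum by a factor $\Omega(\sqrt T/\log^{3/2}T)$. For any fixed number of resources, no instance is worse by more than a factor $O(\log T)$. The hard instances depend on $T$: bins have capacity $\Theta(T)$ and some item types are rare. On each of them, a simple online rule is within six bins of the hindsight optimum in expectation.

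## 1 Introduction

A cloud provider must place each virtual machine before seeing later requests. Good placements are easier to compute once the requests are known, so it is attractive to use an offline solver as a teacher. Sinclair et al. (2022) develop this idea into Hindsight Learning, which imitates a policy $\pi^\dagger$ called the Bayes selector. Their guarantees consist of a learning error plus a bound on the regret of $\pi^\dagger$.

They show that this regret can be linear in a purpose-built MDP, and offer i.i.d. bin packing as evidence that resource management is better behaved. For that problem (their Appendix G.1), they bound the *hindsight bias* by a constant independent of the instance and conclude that the regret is $O(1)$. They later invoke this result for multi-dimensional packing.

We ask how far this conclusion extends. We grant the selector the true distribution and an exact planner, start with no open bins, and allow any tie-breaking rule. The table gives our bounds for the worst instance at horizon $T$, measured against the optimal online policy.

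| Resources | Regret | Ratio of expected bin counts |
|---|---|---|
| $d=1$ | $\Omega(\sqrt T)$ | $O(\log T)$ |
| fixed $d\ge2$ | $\Theta(T)$ | $\Omega(\sqrt T/\log^{3/2}T)$ and $O(\sqrt T/\log^{1/2}T)$ |

Thus the constant in the one-resource guarantee must depend on the instance. With two resources, such as CPU and memory, the selector can be polynomially worse than Best Fit. This happens although the hindsight bias is at most 2 and knowing the future saves only a constant number of bins.

Our lower bounds use capacity $\Theta(T)$ and some arrival probabilities of order $1/T$ or less. They are consistent with constant regret for a fixed finite distribution as $T\to\infty$.

## 2 Related Work

**Hindsight optimization.** The method goes back to Chong et al. (2000). Mercier and Van Hentenryck (2007) and Vera and Banerjee (2021) analyze it by summing one-step losses, a decomposition that our upper bounds use. Besbes et al. (2022) show that a sampled version, RAMS, inherits the guarantees of reference algorithms that satisfy certain conditions. The tendency of hindsight planners to overvalue deferred choices is known in game search as strategy fusion (Frank and Basin, 1998). Our constructions make i.i.d. arrivals trigger it repeatedly.

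**Lower bounds.** The closest result is Theorem 4 of Sinclair et al., which repeats a three-step stopping problem with non-identical distributions. There the optimal online policy is also $\Omega(T)$ away from hindsight. The multi-secretary lower bounds of Arlotto and Gurvich (2019) and Besbes et al. separate all online policies from hindsight. In our instances that gap is bounded, so the loss is due to the selector itself.

**Stochastic bin packing.** Banerjee and Freund (2020, 2025) obtain regret bounded by an instance-dependent constant for finitely many item types. For arbitrary one-dimensional distributions, Liu and Li (2021) obtain $O(\sqrt T)$ regret and Darmasubramanian et al. (2026) obtain $\mathrm{OPT}+o(\mathrm{OPT})$ bins, using other algorithms. We know of no earlier polynomial lower bound separating the Bayes selector from the optimal online policy in i.i.d. bin packing.

## 3 Problem Setting and Definitions

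### 3.1 Online Bin Packing

Bins have capacity $B$ in each of $d$ resources. Items $\xi_1,\dots,\xi_T\in[0,B]^d$ are i.i.d. Each is observed and then placed irrevocably in an open bin with enough room or in a new bin. We call such a placement a *move*. Let $C(\pi)$ be the expected number of bins used by a policy $\pi$, and let $\pi^\star$ be an optimal online policy. Then
$$\mathrm{Regret}(\pi)=C(\pi)-C(\pi^\star).$$
For $d=1$ and integer sizes, this is the model of Sinclair et al.

### 3.2 Hindsight Planner

For a partial packing $s$ and a multiset of items $X$, let $H(s,X)$ be the least total number of bins in a packing that extends $s$ by $X$. Write $m=\mathbb E\,H(\emptyset,\{\xi_1,\dots,\xi_T\})$, so that $1\le m\le C(\pi^\star)$.

Throughout, $\xi$ is the current item and $X$ is the multiset of later items. The *loss* of a move from $s$ to $s'$ is
$$\mathbb E_X\big[H(s',X)-H(s,X+\xi)\big].$$
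The difference inside is 0 or 1, since the future contents of the chosen bin can be sent to one extra bin. The **Bayes selector** $\pi^\dagger$ makes a move of least loss. This is equivalent to maximizing the hindsight action value $Q^\dagger$ of Sinclair et al.

The same extra-bin argument shows that $Q^\dagger$ and the optimal action value $Q^\star$ each vary by at most 1 over feasible moves. Hence, in every state, the hindsight bias satisfies
$$\Delta^\dagger=Q^\dagger(\pi^\dagger)-Q^\dagger(\pi^\star)+Q^\star(\pi^\star)-Q^\star(\pi^\dagger)\le2 .$$

## 4 Paying for Flexibility: An Example

Let $d=1$, $B=3T$ and $g=\lceil T/2\rceil$. There are three item types.

| Item | Size | Probability |
|---|---|---|
| tight item | $B-1$ | $1/10$ |
| sponge | $B-g$ | $1/T$ |
| grain | $1$ | the remainder |

**A simple rule.** Put all grains in one bin and give every other item its own bin. This is always within one bin of optimal.

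**The Bayes selector.** Suppose one bin has collected $g$ grains. Adding another is a mistake if two sponges arrive, since their spare room could have held all the grains. Starting a second collection is a mistake if no sponge arrives. Both mistakes have constant probability.

Putting the grain alone in a new bin looks almost free, because a tight item will probably join it. The selector therefore postpones the choice, which is worth one bin, until it has stocked about as many bins as there are tight items to come. Fluctuations in that number then leave $\Omega(\sqrt T)$ of these bins unused in expectation.

## 5 Theoretical Guarantees

In Theorems 1–3, sizes are integers, $T$ is sufficiently large, ties are broken arbitrarily, and all implied constants are absolute. Proofs are in Appendix A.

**Theorem 1.** *For the instance of Section 4, $C(\pi^\star)\le m+1$ and $\mathrm{Regret}(\pi^\dagger)=\Omega(\sqrt T)$.*

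With two resources, a bin can be full in one while wasting the other. The selector can then pay for postponement during a constant fraction of all rounds.

**Theorem 2.** *There is an instance with $d=2$, $B=60T$ and $O(1)$ item types such that $C(\pi^\star)\le m+6$ and $\mathrm{Regret}(\pi^\dagger)=\Omega(T)$.*

No policy uses more than $T$ bins, so this order is the worst possible.

Two resources also allow many bins with pairwise incomparable loads. Each can be the only place for some unlikely item. Our next instance leads the selector to build such bins one after another and leave them nearly empty.

**Theorem 3.** *There is an instance with $d=2$ and $B=3T$ such that $C(\pi^\star)\le m+1=O(\log T)$ and $C(\pi^\dagger)=\Omega(\sqrt{T/\log T})$.*

Any rule that opens a bin only when necessary, such as Best Fit, leaves at most one bin that is at most half full in every resource. It therefore uses at most $2dm+1$ bins in expectation, which is $O(\log T)$ here. Theorems 2 and 3 extend to $d>2$ by adding unused resources.

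The ratio in Theorem 3 is tight up to $O(\log T)$, and the second resource is necessary.

**Theorem 4.** *For every $d$, every $T\ge2$, every item distribution and every tie-breaking rule:*

1. $C(\pi^\dagger)\le13\sqrt{dmT}$;
2. $C(\pi^\dagger)/m=O(d\sqrt{T/\log T})$;
3. *if $d=1$, then $C(\pi^\dagger)\le29m+4\log_2T+2$.*

The comparisons in our lower-bound proofs all hold with a margin, so accurate imitators of $\pi^\dagger$ inherit its failure. Theorems 1 and 2 hold for every policy whose moves always have loss within a sufficiently small absolute constant of the minimum. Theorem 3 holds with tolerance $1/T$.

## 6 Conclusion

Bounded hindsight bias, i.i.d. arrivals and a nearly exact hindsight bound do not together make the Bayes selector a good teacher. For a fixed number $d\ge2$ of resources, we have determined its worst-case regret up to a constant and its worst-case ratio up to a logarithm. Our constants are very large, and the results do not bear on the reported experiments with real traces. We leave open the remaining logarithm, and whether one-resource regret is $\tilde O(\sqrt T)$ for every distribution.

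## A Proofs of Main Results

### A.1 Common Tools

A *blocker with gap* $z\in\{0,\dots,T\}^d$ is an item of size $B\mathbf 1-z$. Since $B\ge3T$, no two blockers share a bin. A bin with load $x$ *fits* the gap $z$ if $x\le z$ coordinatewise.

Suppose every item is a blocker or a unit coordinate vector, called a *grain*. Let $\mu(s,X)$ be the size of a maximum matching between the grain-only bins of $s$ and the blockers of $X$ that they fit. Call $X$ *slack* at $s$ if either:

- some maximum matching leaves a grain-only bin unmatched; or
- the gaps in $X$ sum to at least $T$ in every coordinate.

**Lemma 5.** *In such an instance, the loss of adding a grain to a grain-only bin lies between $\Pr(\mu\text{ decreases and }X\text{ is slack at }s)$ and $\Pr(\mu\text{ decreases})$. The same holds for opening a bin with a grain, with "decreases" replaced by "does not increase".*

*Proof.* Packing only the future blockers requires
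$$P(s,X)=\#\{\text{bins of }s\}+\#\{\text{blockers in }X\}-\mu(s,X)$$
bins. Grains can fill any integer leftover space. Hence $H=\max(P,V)$, where $V$ is the largest coordinate of $\sum_t\xi_t/B$, rounded up. The move does not change $V$, and it raises $P$ by one exactly in the stated event. Finally, slackness gives $V\le P(s,X)$. In the first case, $P$ is at least the total number of blockers plus one, which bounds $V$. In the second, the total number of blockers already bounds $V$. ∎

A *ramp* with parameters $L\in\mathbb N$, $p\in(0,1)$ and $t_0\in[T/2,T]$ is a family of blockers numbered $1,\dots,L$. In each round, one numbered above $u$ arrives with probability
$$1-\big(p+(1-p)u/L\big)^{1/t_0},\qquad u=0,\dots,L.$$
The total probability per round is at most $\ln(1/p)/t_0$. Let $R$ be the largest number seen in $t\in[t_0,T]$ rounds, with $R=0$ if none is seen. Then $\Pr(R\le u)=(p+(1-p)u/L)^{t/t_0}$, and the exponent lies in $[1,2]$. Therefore
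$$\Pr(R=0)\le p,\qquad \Pr(R=u)\le 2/L\quad(1\le u\le L).\tag{1}$$

### A.2 Proof of Theorem 1

Tight items and sponges are blockers with gaps $1$ and $g$. Call a state *regular* if it has no sponge and every bin has at most one grain, except for at most one *sink*. A sink holds between 2 and $g$ grains and nothing else.

At the start of a round, let $K$ count the bins holding one grain and nothing else. Let $Y$ count the tight items after this round. Set $\varepsilon=10^{-3}$ and $t_1=\lfloor0.9T\rfloor$. Let $\tau$ be the first round in which $\Pr_Y(Y\le K)>\varepsilon$.

**The state stays regular.** Consider a regular state in a round $t<\tau$ with $t\le t_1$. Every placement of a tight item preserves regularity. For a grain, opening a bin increases $\mu$ whenever $Y>K$, so its loss is at most $\varepsilon$. Only two grain moves violate regularity.

- *Creating a second sink.* If $Y\ge K$ and no sponge comes, $\mu$ falls from $K$ to $K-1$. The existing sink is unmatched, so $X$ is slack.
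- *Taking the sink beyond $g$.* If $Y\ge K$ and at least two sponges come, $\mu$ falls from $K+1$ to $K$. The gaps sum to at least $T$, so $X$ is slack.

At least $T/10$ rounds remain, so each of the two sponge events has probability at least $4\varepsilon$. By Lemma 5, both moves have loss at least $3\varepsilon$. The selector makes neither.

**The stock becomes too large.** With probability $e^{-0.9}-o(1)$, the first $t_1$ rounds contain no sponge and at most $0.1T$ tight items. Suppose this occurs and $\tau>t_1$. At the start of round $t_1$, regularity gives
$$K\ge(0.8T-2)-0.1T-g>T-t_1.$$
Then $\Pr(Y\le K)=1$, a contradiction. Thus $\Pr(\tau\le t_1)=\Omega(1)$.

Condition on the history before a round $\tau\le t_1$. The final number of bins exceeds the total number of tight items by at least $(K-Y-1)^+$. The binomial variable $Y$ takes each value with probability $O(T^{-1/2})$, and $\Pr(Y\le K)>\varepsilon$. Hence $\mathbb E(K-Y-1)^+=\Omega(\sqrt T)$, and $C(\pi^\dagger)\ge T/10+\Omega(\sqrt T)$. The simple rule of Section 4 costs at most $\min(m+1,\,T/10+2)$. ∎

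### A.3 Proof of Theorem 2

Let $w=2T$, $B=30w$ and $g=\lceil T/1000\rceil$. Let $L$ be an absolute constant chosen below. In this proof a grain has size $(1,1)$. We give each item a *weight* for accounting.

| Item | Size | Weight | Probability |
|---|---|---|---|
| plain, $k\in\{6,10,15\}$ | $(0,kw)$ | $k$ | $1/5$ each |
| cap | $(B-L-1,\,14w)$ | 14 | $1/10$ |
| sponge | blocker with gap $(g,g)$ | 30 | $1/T$ |
| ramp item $j\le L$ | blocker with gap $(j,j)$ | 30 | ramp with $p=1/L$, $t_0=T/2$ |
| grain | $(1,1)$ | 0 | the remainder |

A bin holds weight at most 30, and a blocker shares a bin only with grains. Let $W$ be the total weight of all $T$ items, so that $m\ge\mathbb EW/30$.

**A good online policy.** Keep all grains in one bin, and open a bin for each blocker and each cap. Put a plain item of weight 6 or 10 in a cap bin lacking that weight, if there is one. Pack the other plain items with their own kind, one bin at a time.

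The number of cap bins lacking weight 6 rises with probability $1/10$ and, when positive, falls with probability $1/5$. Started at zero, it is dominated by its stationary law, which has mean 1. The same holds for weight 10. So in expectation at most $1+3+2$ bins have weight below 30, and
$$C(\pi^\star)\le\mathbb EW/30+6\le m+6.$$

**Regular states.** For a bin without a blocker, let $\omega$ be 30 minus the largest weight it can reach by adding plain items and caps. A bin containing a grain has $\omega\ge1$. The number 29 equals $14+15$ but is not a sum of 6s, 10s and 15s, while $28=6+6+6+10$. So a bin with grains and $\omega=1$ has at most $L+1$ grains. A grain-only bin with at most $L+1$ grains has $\omega=1$, and one with more has $\omega=2$.

A *sink* is a grain-only bin with between $L+2$ and $g$ grains. A state is *regular* if:

- it contains no blocker;
- every bin without grains has $\omega=0$; and
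- every bin with grains has $\omega=1$, except for at most one sink.

Fix a regular state in one of the first $\lfloor T/200\rfloor$ rounds, and suppose the current item $\xi$ is not a blocker. We show that the selector preserves regularity.

**Some move has loss at most $2/L$.** Fix $X$ and an optimal completion by $X+\xi$. Placing $\xi$ in a bin costs nothing for this $X$ if that bin has room for $\xi$ in the completion or receives an item of the same type.

Suppose $\xi$ is plain or a cap. The open bins can take at most $T/40$ items of its type. With probability $1-o(1)$ more than this many arrive, so one lies in a new bin. Opening a bin then has loss $o(1)$.

Suppose $\xi$ is a grain. Among grain-only bins with at most $L$ grains, choose a fullest one, $\beta$, and let it have $u$ grains. If there is none, every future ramp item occupies a new bin with space for a grain. Opening then has loss at most $1/L$ by (1).

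Otherwise, the non-grain items assigned to $\beta$ leave space for another grain unless $\beta$ receives ramp item $u$. Suppose it does, and that a ramp item $u'>u$ lies in a bin $\gamma$. Then $\gamma$ is new or currently holds at most $u$ grains and nothing else. Exchange the two blockers. This preserves the total space for grains and gives $\beta$ space for one. Hence the loss of using $\beta$ is at most $\Pr(R=u)\le2/L$.

**Every move to an irregular state has loss at least $c_1$.** Here $c_1>0$ will not depend on $L$. Consider all ways to place some future blockers in distinct open bins. Let $\Lambda(s)$ be the least resulting sum of $\omega$ over the open bins that get no blocker. It depends on $X$ only through its blockers. Every completion of $s$ uses at least $(W+\Lambda(s))/30$ bins.

Opening a bin preserves regularity. So a move to an irregular state $s'$ uses an open bin $\beta$, and is of one of three kinds.

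1. *It creates a second sink.* If no sponge comes, $\beta$ fits no future blocker before or after the move, and its $\omega$ rises by one. Thus $\Lambda(s')=\Lambda(s)+1$.
2. *It adds a plain item or a $(g+1)$st grain to the sink.* Afterwards $\beta$ fits no blocker and has $\omega\ge2$. If a sponge comes, take an optimal placement for $s'$ and, in $s$, reassign a sponge to $\beta$. This saves at least 2 and costs at most 1. Thus $\Lambda(s')\ge\Lambda(s)+1$.
3. *It is any other such move.* Then $\beta$ contains a plain item or cap afterwards, so it fits no blocker, and its $\omega$ has strictly increased. Again $\Lambda(s')\ge\Lambda(s)+1$.

Let $F$ be the event that no sponge comes in case 1, and that at least 1000 sponges come in cases 2 and 3. Its probability is bounded below by an absolute constant.

Given the future blockers and their arrival times, the other future weights are i.i.d. on $\{0,6,10,14,15\}$. This set contains 0 and generates $\mathbb Z_{30}$. With probability $1-o(1)$ there are at least $T/2$ such weights, so their sum is asymptotically uniform modulo 30. Thus, with probability $\Pr(F)/30-o(1)$, all of the following hold:

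- $F$ occurs and $30$ divides $W+\Lambda(s)$;
- $X+\xi$ contains between $0.09T$ and $0.11T$ caps;
- $X+\xi$ contains at least $0.19T$ items of each plain type.

On this event we complete $s$ as follows. Place blockers to attain $\Lambda(s)$, giving the rest new bins. Bring every other open bin to weight $30-\omega$, which uses at most $T/40$ items. Pack each remaining cap with a 6 and a 10. The remaining plain counts satisfy
$$6n_6+10n_{10}+15n_{15}\equiv0\pmod{30}.$$
Hence $5\mid n_6$, $3\mid n_{10}$ and $2\mid n_{15}$, and these items fill bins exactly. All remaining grains fit in the sink in case 1, and beside the sponges otherwise.

This completion uses $(W+\Lambda(s))/30$ bins, fewer than any completion of $s'$. The loss is therefore at least an absolute constant $c_1$.

**Counting bins.** Choose $L>4/c_1$. The selector then preserves regularity until the first blocker or round $\lfloor T/200\rfloor$. With constant probability, these rounds contain no blocker and at least $0.0014T$ grains. At least $(0.0014T-g)/(L+1)=\Omega(T)$ bins then contain grains. Each ends with weight at most 29 unless it later gets a blocker. The expected number of blockers is $O(1)$, so $C(\pi^\dagger)\ge\mathbb EW/30+\Omega(T)$. ∎

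### A.4 Proof of Theorem 3

**The instance.** Let $B=3T$ and set
$$n=\lfloor T/\ln T\rfloor,\quad M=\lceil\sqrt n\rceil,\quad L=10^{12}M,\quad \delta=1/L,\quad \sigma=10^6\delta,$$
$$h=10^{12}-10^6+1,\quad Y=10^{15}M^2,\quad U=14L+M,\quad b_j=3L+hj.$$
Take a ramp with parameters $L$, $p=10^3\delta$ and $t_0=T-n$, whose item $j$ has gap $(j,T)$. Every other blocker has a *rate* $\nu$ and arrives with probability $\nu/T$ per round.

| Family | Gaps | Rate of each gap |
|---|---|---|
| buffer | $(12L+i,\,4L+y)$, $0\le i<M$, $1\le y\le Y$ | $\sigma/Y$ |
| anchors | $(13L+y,\,4L+y)$, $1\le y\le L$ | $\delta$ |
| sponges | $(T,\,4L+y)$, $1\le y\le L$ | $\delta$ |
| column $j$, $0\le j<M$ | $(U-j,\,b_j+y)$, $0\le y<h$ | $\delta$ for the *head* $y=0$; otherwise $10^{-6}\delta$ |

The remaining probability is split equally between the grains $e_1=(1,0)$ and $e_2=(0,1)$. All gaps lie in $\{0,\dots,T\}^2$ for large $T$.

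Each column has total rate $\sigma$ and second coordinates in $[3L,4L)$. The columns together have rate $10^{-6}$, as does the buffer. Each buffer row (fixed $y$) has rate $10^3\delta^2$. All rates sum to less than 3.

A blocker arrives with probability at most $(\frac12+o(1))\ln T/T$ per round. Keeping all grains in one bin thus gives $C(\pi^\star)\le m+1=O(\log T)$.

By this probability bound and Hoeffding's inequality, the following event has probability at least $1/2$:

> The first $n$ items are grains, and in every stretch of at least $L$ of them, each grain type makes up at least one third.

We follow the selector for $n$ rounds along any such sequence. Its losses are computed under the unconditioned law of $X$. We will show that no bin's first coordinate ever exceeds $U$.

**Step 1: general estimates.** Between $T-n$ and $T$ items remain. Let $S_1,\dots,S_k$ be disjoint sets of non-ramp gaps, with $k\le3$. Consider the event that $X$ has at least one ramp item, exactly one blocker from each $S_i$, and no other non-ramp blocker. By the multinomial formula, its probability is at least
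$$(e^{-3}-o(1))\prod_i\nu(S_i)\ \ge\ \frac1{100}\prod_i\nu(S_i).\tag{2}$$

The *edge* $\Gamma$ of a move at a bin $\beta$ is the set of gaps that $\beta$ fits before the move but not after. If $\mu$ decreases, every maximum matching before the move matches $\beta$ into $\Gamma$. Lemma 5 gives four estimates.

**(a)** If $\Gamma$ has no ramp gap, the loss is at most $\nu(\Gamma)$.

**(b)** Suppose also that another bin $\gamma$ fits all of $\Gamma'\subseteq\Gamma$ and no ramp gap. Let $D$ be the set of gaps that $\gamma$ fits and $\beta$ does not fit after the move. Then the loss is at most
$$\nu(\Gamma\setminus\Gamma')+\nu(\Gamma')\,\nu(D).$$
Indeed, suppose $\beta$ is matched into $\Gamma'$. Unless $\gamma$ is matched to a second blocker from $D$, we can transfer or exchange partners and preserve $\mu$.

**(c)** If $\beta$ is the only bin with first coordinate $u\le L$, adding $e_1$ to it has loss at most $2\delta$. For $u=0$ the edge is empty. Otherwise a decrease requires $R=u$, and (1) applies.

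**(d)** If some bin is open, opening another has loss at least $10\delta$. It costs a bin whenever $X$ has no blocker, which has probability at least $(e^{-3}-o(1))\,p^{T/t_0}\ge p/100$. If all open bins have first coordinate above $L$, opening with $e_1$ has loss at most $p=10^3\delta$, since any ramp item then increases $\mu$.

**Step 2: the first bin.** While the first bin is the only bin and has first coordinate below $12L$, adding $e_1$ has loss at most $2\delta$ by (a) and (c). The edge for $e_2$ consists of at most one column gap, or at most one anchor, one sponge and one buffer row. Its rate is at most $3\delta$.

By (d), this bin receives every grain until its first coordinate is $12L$. Its second coordinate is then at least $6L$. Call this bin $A$.

While its load is $(12L,v_A)$ with $6L\le v_A\le n$, the bin $A$ fits only buffer gaps. Among buffer gaps with any fixed first coordinate, those it does not fit have rate at most $\sigma n/Y\le\delta$.

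**Step 3: the invariant.** A state of type $\mathcal C_r$ consists of such a bin $A$ and bins $\beta_0,\dots,\beta_{r-1}$. For $j<r-1$, the bin $\beta_j$ has load $(U-j,b_j)$. The last bin, $J=\beta_{r-1}$, has load $(14L+1,b_{r-1})$. Step 2 produces a state of type $\mathcal C_0$.

We show that the selector passes from $\mathcal C_r$ to $\mathcal C_{r+1}$. Each passage consumes more than $14L$ grains, so $r<M-1$ throughout the first $n$ rounds.

During a passage there is one more bin $N$, with load $(u,v)$, where $1\le u\le14L+1$ and $v\le b_r$. Among the older bins, only $v_A$ and the first coordinate $u_J$ of $J$ may change, with $u_J\le U-(r-1)$. We maintain:

- **(I1)** If $u<12L$, then $u_J=14L+1$.
- **(I2)** If $u\ge12L$, then $v=b_r$.
- **(I3)** If $v\ge3L$, then $u>L$.
- **(I4)** If $u=14L+1$, then $u_J>14L+1$.

Statements about $J$ are omitted when $r=0$. The following lower bound holds in all these states, and in $\mathcal C_r$ itself, where $N$ is absent.

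**(e)** Let $\beta$ have first coordinate above $L$, and let $S$ be a subset of the edge of a move at $\beta$. Suppose no bin other than $\beta$ and $N$ fits a gap in $S$. If $N\ne\beta$ fits one, suppose also that $u\le13L$. Then the loss is at least $\nu(S)/100$.

To prove (e), apply (2) with one blocker $z$ from $S$. Add one anchor if $N\ne\beta$ fits a gap in $S$, and add one sponge if $\beta=A$. Each added family has rate 1.

After the move, $\beta$ fits no blocker in $X$. Among the other bins, some maximum matching avoids $z$: only $N$ could use it, and $N$ can take the anchor instead, which no other bin fits. Hence $\mu$ decreases. If $\beta\ne A$, then $A$ is unmatched. If $\beta=A$, the sponge and a ramp item supply gap $T$ in the two coordinates. In both cases $X$ is slack, which proves (e).

**Step 4: where $e_2$ goes.** We bound the loss at each open bin.

- *At $A$.* The edge is one buffer row. By (a) and (e), the loss lies in $[10\delta^2,10^3\delta^2]$.
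- *At $\beta_j$.* Apply (e) to the head of column $j$. The bin $N$ fits it only if $v<b_r$, and then $u<12L$ by (I2). The loss is at least $\delta/100$.
- *At $N$, when $v<b_r$.* For $v<3L$ the edge is empty. Otherwise it is one gap in a column $j<r$. Apply (b) with $\gamma=\beta_j$, so that $D$ consists of the gaps of that column up to height $v$. The loss is at most $\delta\cdot\delta$ for the head and $10^{-6}\delta\cdot\sigma$ otherwise. Both equal $\delta^2$.
- *At $N$, when $v=b_r$.* By (I3), no bin fits a ramp gap. If $r=0$, (e) applied to the head of column 0 gives loss at least $\delta/100$. If $r\ge1$, apply (2) to the head of column $r$ and to column $r-1$. Before the move, $N$ and $J$ take these two blockers. Afterwards only $J$ fits either. Since $A$ is unmatched, the loss is at least $\delta\sigma/100=10^4\delta^2$.

Opening has loss at least $10\delta$, and $\delta\to0$. Therefore **$e_2$ goes to $N$ if $N$ is present and $v<b_r$, and to $A$ otherwise.**

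**Step 5: where $e_1$ goes.** By (e), each of the following moves has loss at least $\sigma/200=5000\delta$.

| Bin | Set $S$ | Why (e) applies |
|---|---|---|
| $A$ | its edge, of rate at least $\sigma-\delta$ | $N$ fits it only if $u\le12L$ |
| $\beta_j$ with first coordinate $U-j$, including $J$ | column $j$ | (I2) |
| $J$, if $N$ is absent or $u<12L$ | column $M-1$ | (I1) |
| $N$, if $u=14L+1$ | column $M-1$ | (I4) |

In $\mathcal C_r$ this list includes every open bin. By (d), the next $e_1$ opens $N$.

While $u\le14L$, adding $e_1$ to $N$ has loss at most $2\delta$:

- For $u\le L$, use (c).
- For $12L\le u<12L+M$, use (b) with $\gamma=A$. The bound is $\delta+\sigma\cdot10^{-6}=2\delta$.
- For all other such $u$, the edge is empty or a single anchor.

Thus no further bin is opened and no move in the table is made. So $e_1$ goes to $N$ while $u<12L$, and to $N$ or $J$ while $12L\le u\le14L$. The coordinate $u_J$ never passes $U-(r-1)$, and (I1) is preserved.

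Up to the time when $u=12L$, the bin $N$ receives every $e_1$ since its opening, and every $e_2$ until $v=b_r$. A stretch with $12L$ copies of $e_1$ has at least $6L>b_r$ copies of $e_2$, which gives (I2). A stretch with $3L$ copies of $e_2$ has more than $L$ copies of $e_1$, which gives (I3).

For (I4), suppose $u=14L$ and $u_J=14L+1$. The move at $N$ has the last anchor as its edge, so its loss is at least $\delta/100$ by (e). For the move at $J$, apply (b) with $\gamma=N$. The set $D$ consists of that anchor and column $M-1$, so the loss is at most $\sigma(\delta+\sigma)=O(\delta^2)$. Hence $J$ moves first.

Finally, suppose $u=14L+1$ and $u_J<U-(r-1)$. The edge at $J$ is a column numbered at least $r$, which $N$ fits. In (b) with $\gamma=N$, the set $D$ contains only column gaps. The loss is at most $\sigma\cdot10^{-6}=\delta$, so $J$ receives $e_1$.

When $u=14L+1$ and $u_J=U-(r-1)$, the state has type $\mathcal C_{r+1}$ with $\beta_r=N$. This completes the induction.

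**Step 6: counting bins.** The first $n$ rounds contain at least $n/3$ copies of $e_1$. No bin receives more than $U\le15L$ of them. With probability at least $1/2$, the selector therefore opens at least
$$\frac{n}{45L}=\Omega\big(\sqrt{T/\log T}\big)$$
bins. ∎

### A.5 Proof of Theorem 4

Rescale so that $B=1$. Let $V(X)=\sum_{x\in X}\|x\|_1$, and let $V$ be this sum over all $T$ items. Then $\mathbb EV\le dm$.

Call an item *small* if all its coordinates are at most $1/4$, and *large* otherwise. Call a bin *light* if its load is at most $1/2$ in every coordinate. There are at most $4V$ large items, and at most $2V$ bins are not light.

For an integer $Z$, let $\tau$ be the first round that starts with $Z$ open bins, or $T+1$ if there is none. The expected hindsight optimum at that time is at most $Z+m$. Telescoping $H$ over the later rounds and charging one to each large item gives
$$C(\pi^\dagger)\le Z+m+4dm+\mathbb E\sum_{t\ge\tau,\ \xi_t\text{ small}}\mathrm{loss}_t.\tag{3}$$

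**Part 1.** Suppose the current item is small and there are $K\ge1$ light bins. Remove the current item from an optimal completion. At most $4V(X)$ light bins receive future items of total $\ell_1$-size above $1/4$. Every other light bin has room for the current item. The losses at the light bins therefore sum to at most $4dm$, so
$$\text{some light bin has loss at most }4dm/K.\tag{4}$$

From round $\tau$ on, $K\ge Z/2$ unless the past items have total size above $Z/4$. By Markov's inequality, that has probability at most $4dm/Z$. Each round thus contributes at most $12dm/Z$ to the sum in (3). Taking $Z=\lceil\sqrt{12dmT}\rceil$ gives
$$C(\pi^\dagger)\le7\sqrt{dmT}+6dm.$$
This proves the claim if $dm\le T$. Otherwise use $C(\pi^\dagger)\le T$.

**Part 2.** If $dm>(\ln T)/32$, apply Part 1. Otherwise each item is large with probability at most $4dm/T\le1/2$. So $X$ has no large item with probability at least $e^{-8dm}\ge T^{-1/4}$.

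Let the current item be small and let $K\ge2$. Suppose $X$ has no large item and $V(X)<(K-1)/4$. Then one light bin can take the current item, and First Fit packs $X$ into the other light bins. Opening therefore has loss at least $T^{-1/4}-4dm/(K-1)$.

Comparing with (4), a small item opens a bin only if $K\le1+8dmT^{1/4}$. After the last such opening, only large items open bins. Hence
$$C(\pi^\dagger)\le2+8dmT^{1/4}+6dm,$$
and the ratio is $O(dT^{1/4})$, which suffices.

**Part 3.** Let $d=1$, and consider a small item in a round $t\ge\tau$. If $V<Z/4$, there are more than $4V(X)$ light bins. In an optimal completion with the current item removed, one of them receives future items of total size at most $1/4$. Exchange its future contents with those of the fullest light bin. This is feasible, and the fullest light bin now has room for the current item.

That bin can be identified without knowing $X$. So each round contributes at most $\Pr(V\ge Z/4)$ to the sum in (3). Take $Z=\lceil24m+4\log_2T\rceil$. The Chernoff bound $\Pr(V\ge x)\le2^{-x}$, valid for $x\ge6\,\mathbb EV$, makes this probability at most $1/T$. Then (3) gives $C(\pi^\dagger)\le29m+4\log_2T+2$. ∎
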